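# A Short Convergence Proof for Mixture Proportion Estimation via Kernel Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

In mixture proportion estimation (MPE), one observes a sample from a mixture and a sample from one of its components, and asks how much weight that component carries. Ramaswamy, Scott and Tewari (2016) introduced two kernel estimators for this task and proved convergence rates under a separability condition. We give a short proof of both of their convergence theorems, with the same hypotheses, confidence level and constants. The main step is an identity in which the sample points from the unknown component cancel. The proof needs no population distance function, no Rademacher complexity and no concentration for a sample of random size. The only result it quotes is the bounded differences inequality.

## 1. Introduction

Mixture proportion estimation asks for the weight $\kappa^*$ in $F=(1-\kappa^*)G+\kappa^*H$ when $F$ and $H$ can be sampled but $G$ cannot. The question arises in learning from positive and unlabelled data and in learning with noisy labels. Blanchard et al. (2010) gave a consistent estimator, and Scott (2015) obtained a rate for it, but it is not practical to compute. Ramaswamy, Scott and Tewari (2016), henceforth RST, obtained rates for estimators that can be computed by quadratic programming. Their estimators threshold either the value or the slope of a convex function $\hat d$, which measures a distance in a reproducing kernel Hilbert space (RKHS).

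The contribution of this paper is a simpler proof of RST's main results, their Theorems 12 and 13. The original argument studies a population counterpart of $\hat d$ and transfers its properties to the sample by estimating the embeddings of $F$, $H$ and $G$. We instead prove two facts about $\hat d$ directly: it is small at the true proportion, and beyond that point it lies above an explicit line. Each theorem then takes a few lines.

Section 2 fixes notation. Sections 3 and 4 give the upper and lower bounds on $\hat d$, and Section 5 gives the convergence theorems. Section 6 compares the argument with earlier work, and Section 7 concludes. The complete proofs appear together in the supplementary material.

## 2. Problem Setup and Notations

Let $G,H$ be distributions on a compact metric space $\mathcal X$. For $\kappa^*\in[0,1)$, put
$$F=(1-\kappa^*)G+\kappa^*H,\qquad \lambda^*=\frac1{1-\kappa^*}.$$
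The points $x_1,\dots,x_n$ are i.i.d. from $F$, and $x_{n+1},\dots,x_{n+m}$ are i.i.d. from $H$. Their empirical distributions are $\hat F$ and $\hat H$. We realise the first sample through i.i.d. pairs $(z_i,x_i)$. The hidden label $z_i$ is Bernoulli$(\kappa^*)$, and $x_i$ is drawn from $H$ if $z_i=1$ and from $G$ if $z_i=0$.

Throughout, $k$ is a measurable positive semi-definite kernel with $k(x,x)\le1$. Its RKHS is $\mathcal H$, and its feature map $\phi(x)=k(x,\cdot)$ satisfies $\|\phi(x)\|\le1$. For a distribution $P$ and $h\in\mathcal H$, write $\phi(P)=\mathbf E_P\,\phi(X)$ and $Ph=\mathbf E_P\,h(X)=\langle h,\phi(P)\rangle$. Let $\mathcal C_S$ be the convex hull of $\phi(x_1),\dots,\phi(x_{n+m})$.

Fix $\delta\in(0,1/4]$, since the theorems are vacuous for larger $\delta$, and put
$$\varepsilon=\sqrt{\frac{\log(1/\delta)}{\min(m,n)}}.$$

## 3. RKHS Distance at the True Proportion

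RST's $\mathcal C_S$-distance function is
$$\hat d(\lambda)=\min_{w\in\mathcal C_S}\big\|\lambda\phi(\hat F)+(1-\lambda)\phi(\hat H)-w\big\|,\qquad\lambda\ge0.$$
It is convex, being the distance to a convex set along a line. Also $\hat d(0)=0$, because $\phi(\hat H)\in\mathcal C_S$.

The part of the mixture sample that came from $H$ is summarised by
$$V=\frac1n\sum_{i=1}^n z_i\phi(x_i),\qquad q=\frac1n\sum_{i=1}^n z_i.$$
These are ordinary averages of $n$ i.i.d. terms, with means $\kappa^*\phi(H)$ and $\kappa^*$.

**Proposition 1.** *For every realisation of the samples,*
$$\hat d(\lambda^*)\le\lambda^*\Big(\|V-\kappa^*\phi(\hat H)\|+|q-\kappa^*|\Big).$$

The locations of the points drawn from $G$ do not appear on the right. We therefore never have to show that these points represent $G$ well, and the next bound holds for all sample sizes.

**Lemma 2.** *With probability at least $1-2\delta$,*
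$$\hat d(\lambda)\le6\lambda^*\varepsilon\qquad\text{for all }\lambda\in[0,\lambda^*].$$

## 4. RKHS Distance under a Separability Condition

Some assumption is needed to make $\kappa^*$ identifiable. We use the one introduced by RST.

**Definition 3.** The kernel $k$ and the distributions $G,H$ are *separable with margin $\alpha>0$ and tolerance $\beta$* if some witness $h\in\mathcal H$ with $\|h\|\le1$ satisfies
$$Gh\le\inf_x h(x)+\beta\le Hh-\alpha.$$

The first inequality forces $\beta\ge0$. We write $\rho=\alpha/\lambda^*$.

**Lemma 4.** *Assume separability with margin $\alpha$ and tolerance $\beta$. With probability at least $1-2\delta$,*
$$\hat d(\lambda^*+\mu)\ge(\rho-3\varepsilon)\mu-\beta-3\lambda^*\varepsilon\qquad\text{for all }\mu\ge0.$$

Thus $\hat d$ stays near zero up to $\lambda^*$ and, for large samples, lies above a rising line afterwards. The value and gradient thresholding estimators locate this change:
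$$\hat\lambda^V_\tau=\inf\{\lambda:\hat d(\lambda)\ge\tau\},\qquad
\hat\lambda^G_\nu=\inf\{\lambda:g\ge\nu\text{ for some }g\in\partial\hat d(\lambda)\}.$$
Here $\partial\hat d$ denotes the subdifferential.

## 5. Convergence of the Two Thresholding Estimators

Put $A=2\lambda^*-1+\sqrt{2\lambda^*}$. The following are Theorems 12 and 13 of RST, written with the abbreviations $\varepsilon$, $\rho$ and $A$.

**Theorem 5.** *Assume separability with margin $\alpha$ and tolerance $\beta$. Suppose that $12\varepsilon<\rho$ and $3A\varepsilon\le\tau\le6A\varepsilon$. With probability at least $1-4\delta$,*
$$0\le\hat\lambda^V_\tau-\lambda^*\le\frac{\beta\lambda^*}{\alpha}+c_V\,\varepsilon,$$
*where*
$$c_V=\frac{6\alpha\lambda^*A+2\lambda^*\big(3\alpha+6\lambda^*(2+\alpha+\beta)\big)}{\alpha^2}.$$

*Proof sketch (full proof in Appendix C).* Lemma 2 keeps $\hat d$ below $\tau$ up to $\lambda^*$. By Lemma 4, $\hat d$ reaches $\tau$ no later than its lower bounding line does.

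**Theorem 6.** *Assume separability with margin $\alpha$ and tolerance $\beta$. Suppose that $\nu\in[\rho/4,3\rho/4]$ and $36\varepsilon\le\rho-\nu$. With probability at least $1-4\delta$,*
$$-c_G\,\varepsilon\le\hat\lambda^G_\nu-\lambda^*\le\frac{4\beta\lambda^*}{\alpha}+c_G'\,\varepsilon,$$
*where*
$$c_G=\frac{12\lambda^*A}{\alpha},\qquad c_G'=\frac{144(\lambda^*)^2(\alpha+4\beta)}{\alpha^2}.$$

*Proof sketch (full proof in Appendix D).* A slope of $\nu$ far to the left of $\lambda^*$ would make $\hat d(\lambda^*)$ too large for Lemma 2. On the right, the two lemmas supply a chord of slope at least $\nu$.

**Remark.** The event used in the proofs does not depend on the thresholds, so they may be chosen from the data within the stated ranges. The proofs first give the sharper bounds (3) and (5). The remaining arithmetic only recovers the published constants.

## 6. Other Analyses of Mixture Proportion Estimation

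The closest work is RST's own proof, which is the only earlier proof of Theorems 5 and 6 that we know. We keep three of its ideas:

- comparing with the average of the points drawn from $G$;
- bounding a norm from below by pairing with the witness;
- bounding slopes by chords.

RST reach the theorems through their Propositions 1–3, Lemmas 5–7 and Theorem 10, together with seven further statements in their supplement. The present proof departs from that route in three places.

First, RST show that the empirical distribution of the points drawn from $G$ is close to $G$ in the RKHS. This requires a lower bound on the random number of such points, a condition on $n$, and concentration for a sample of that random size. Proposition 1 removes all three steps by an exact cancellation.

Second, RST introduce a population distance to the set of all embedded distributions. They reformulate it, bound it from below and compare it with $\hat d$. Lemma 4 applies the witness to the sample itself and needs only two real averages.

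Third, RST obtain concentration from a Rademacher complexity theorem of Smola et al. (2007). We use a variance calculation followed by bounded differences. This is a textbook device (Boucheron et al., 2013, Example 6.3).

The last step of RST's proof of their Theorem 12 also uses $\tau\le2$, although the hypotheses allow $\tau$ close to $5/2$ when $\lambda^*=\alpha=2$. Appendix C avoids this step and confirms their stated constant.

Patra and Sen (2016) treat mixtures on the real line with one known component. They threshold a convex criterion built from the distance to the set of distribution functions, and they also consider its elbow. Their lower confidence bound, like Lemma 2, comes from controlling the criterion at the true proportion.

Among later papers, Zhang et al. (2020) apply RST's estimator and quote its guarantee. Garg et al. (2021) prove a rate for a different estimator, based on a classifier. Inouzhe Valdes (2026) uses a two-sample counterpart of separability for the related problem of certifying total-variation contamination.

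## 7. Conclusion

Both convergence theorems for kernel mixture proportion estimation follow from an upper bound on $\hat d$ at one point and a lower bound by one line. The first comes from cancelling the unknown component, and the second from averaging the witness over the two samples.

---

# Supplementary Material

We use the bounded differences inequality (McDiarmid, 1989) in the following form. Let $T$ be a real function of $r$ independent variables that changes by at most $2/r$ when any one of them is replaced. Then $\Pr(T>\mathbf ET+t)\le e^{-rt^2/2}$ for all $t>0$. In particular, for $r\in\{n,m\}$,
$$T\le\mathbf ET+\tfrac32\varepsilon\quad\text{with probability at least }1-\delta.\tag{1}$$

## A. Proofs of Proposition 1 and Lemma 2

*Proof of Proposition 1.* Let $w\in\mathcal C_S$ be the average of those $\phi(x_i)$, $i\le n$, with $z_i=0$. If there are none, take any $w\in\mathcal C_S$. In either case $\phi(\hat F)=V+(1-q)w$, so
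$$\begin{aligned}
\lambda^*\phi(\hat F)+(1-\lambda^*)\phi(\hat H)-w
&=\lambda^*\big[\phi(\hat F)-\kappa^*\phi(\hat H)-(1-\kappa^*)w\big]\\
&=\lambda^*\big[V-\kappa^*\phi(\hat H)+(\kappa^*-q)w\big].
\end{aligned}$$
Take norms and use $\|w\|\le1$. ∎

*Proof of Lemma 2.* Proposition 1 gives $\hat d(\lambda^*)\le\lambda^*(T_1+T_2)$, where
$$T_1=\|V-\kappa^*\phi(H)\|+|q-\kappa^*|,\qquad T_2=\|\phi(\hat H)-\phi(H)\|.$$
Each of these three terms has the form $\|\bar\xi-\mathbf E\bar\xi\|$, where $\bar\xi$ averages $r\in\{n,m\}$ i.i.d. vectors or scalars of norm at most $1$. Expanding the square gives $\mathbf E\|\bar\xi-\mathbf E\bar\xi\|^2\le1/r\le\varepsilon^2$, since $\log(1/\delta)>1$. Hence $\mathbf ET_1+\mathbf ET_2\le3\varepsilon$.

Now replace one pair $(z_i,x_i)$. If the label stays the same, $V$ moves by at most $2/n$ and $q$ does not move. If the label changes, each moves by at most $1/n$. So $T_1$ changes by at most $2/n$. Likewise, replacing one point of the second sample changes $T_2$ by at most $2/m$.

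Applying (1) to $T_1$ and $T_2$ gives $\hat d(\lambda^*)\le6\lambda^*\varepsilon$ with probability at least $1-2\delta$. Convexity and $\hat d(0)=0$ extend the bound to $[0,\lambda^*]$. ∎

## B. Proof of Lemma 4

The witness satisfies $|h(x)|=|\langle h,\phi(x)\rangle|\le1$. By (1), with probability at least $1-2\delta$,
$$\hat Fh\le Fh+\tfrac32\varepsilon,\qquad \hat Hh\ge Hh-\tfrac32\varepsilon.$$
Let $\lambda=\lambda^*+\mu\ge1$, and note that $\lambda F+(1-\lambda)H=G-\frac{\mu}{\lambda^*}(H-G)$. Every $w\in\mathcal C_S$ has $\langle h,w\rangle\ge\inf h$. Since $\|h\|\le1$, Cauchy–Schwarz gives
$$\begin{aligned}
\hat d(\lambda)&\ge\inf h-\lambda\hat Fh+(\lambda-1)\hat Hh\\
&\ge\inf h-\lambda Fh+(\lambda-1)Hh-3\lambda\varepsilon\\
&=(\inf h-Gh)+\frac{\mu}{\lambda^*}(Hh-Gh)-3\lambda\varepsilon\\
&\ge-\beta+\rho\mu-3(\lambda^*+\mu)\varepsilon.
\end{aligned}$$
The last step is Definition 3. ∎

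## C. Proof of Theorem 5

Here and in Appendix D we work on the event, of probability at least $1-4\delta$, on which the bounds of Lemmas 2 and 4 both hold. To match the constants we use $2\lambda^*<A\le3\lambda^*$ and
$$\frac{\beta+R\varepsilon}{s-3\varepsilon}\le\frac\beta s+\Big(\frac{4R}{3s}+\frac{4\beta}{s^2}\Big)\varepsilon
\qquad(R\ge0,\ s\ge12\varepsilon).\tag{2}$$
Inequality (2) holds because $\frac1{1-3u}\le1+4u\le\frac43$ for $u=\varepsilon/s\in[0,\frac1{12}]$.

Since $\tau\ge3A\varepsilon>6\lambda^*\varepsilon$, Lemma 2 gives $\hat d<\tau$ on $[0,\lambda^*]$. Lemma 4 gives $\hat d(\lambda^*+\mu)\ge\tau$ at $\mu=(\beta+\tau+3\lambda^*\varepsilon)/(\rho-3\varepsilon)$. Therefore
$$0\le\hat\lambda^V_\tau-\lambda^*\le\frac{\beta+\tau+3\lambda^*\varepsilon}{\rho-3\varepsilon}.\tag{3}$$

Use $\tau\le6A\varepsilon$ and apply (2) with $s=\rho$ and $R=6A+3\lambda^*$. The leading term is $\beta/\rho=\beta\lambda^*/\alpha$, and the coefficient of $\varepsilon$ is
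$$\frac{8A+4\lambda^*}{\rho}+\frac{4\beta}{\rho^2}
\le\frac{6A+12\lambda^*+6}{\rho}+\frac{12\beta+24}{\rho^2}=c_V.$$
∎

## D. Proof of Theorem 6

If some $\lambda<\lambda^*$ has a subgradient $g\ge\nu$, then Lemma 2 gives
$$\nu(\lambda^*-\lambda)\le\hat d(\lambda^*)-\hat d(\lambda)\le6\lambda^*\varepsilon.$$

For the other direction, put $\mu=(\beta+9\lambda^*\varepsilon)/(\rho-\nu-3\varepsilon)>0$. The convex function $\hat d$ has a subgradient $g$ at the interior point $\lambda^*+\mu$. By Lemmas 2 and 4,
$$g\mu\ge\hat d(\lambda^*+\mu)-\hat d(\lambda^*)\ge(\rho-3\varepsilon)\mu-\beta-9\lambda^*\varepsilon=\nu\mu,$$
so $g\ge\nu$. The two directions together give
$$-\frac{6\lambda^*\varepsilon}{\nu}\le\hat\lambda^G_\nu-\lambda^*\le\frac{\beta+9\lambda^*\varepsilon}{\rho-\nu-3\varepsilon}.\tag{5}$$

On the left, $6\lambda^*/\nu\le24\lambda^*/\rho\le12A/\rho=c_G$. On the right, apply (2) with $s=\rho-\nu\ge\rho/4$ and $R=9\lambda^*$. The leading term is at most $4\beta/\rho=4\beta\lambda^*/\alpha$, and the coefficient of $\varepsilon$ is at most
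$$\frac{48\lambda^*}{\rho}+\frac{64\beta}{\rho^2}\le\frac{144\lambda^*}{\rho}+\frac{576\beta}{\rho^2}=c_G'.$$
∎
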